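\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Hardness Proof for Scheduling Games\\ with Machine-Dependent Priority Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game in which selfish jobs choose among related machines, every machine serves its jobs in its own fixed order, and a job pays its completion time. Ravindran Vijayalakshmi, Schr\"oder and Tamir proved that deciding whether such a game has a pure Nash equilibrium is NP-complete. We give a simpler proof, by a direct reduction from exact cover by $3$-sets. One counting argument determines the shape of every equilibrium, and no auxiliary game without an equilibrium has to be analyzed or embedded. The same proof shows that the problem is strongly NP-complete for games with only two distinct processing times.
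\end{abstract}

\section{Introduction}

When jobs choose their own machines, a schedule can last only if no job finishes earlier by moving. Whether such a schedule exists depends on how the machines order their jobs. If all machines use the same order, we can let the jobs choose one at a time in that order, and no job is disturbed by a later choice. If the machines differ both in their orders and in their speeds, the jobs may keep displacing each other forever.

Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite[Theorem~2.1]{RST} showed that recognizing the games that have a stable schedule is NP-complete. In this paper we give a short proof of their theorem. The only result it relies on is the NP-completeness of exact cover by $3$-sets.

\subsection{The Model}

We use the notation of~\cite{RST}. A \emph{scheduling game with machine-dependent priority lists} has a set $N$ of $n$ jobs and a set $M$ of $m$ machines. Job $i$ has a processing time $p_i>0$. Machine $j$ has a speed $s_j>0$ and a priority list, which is a bijection $\pi_j:N\to\{1,\dots,n\}$. We write a list as a sequence of jobs, highest priority first. All numbers in the input are rational.

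In a profile $\sigma\in M^N$, job $i$ selects machine $\sigma_i$ and pays its completion time
\[
C_i(\sigma)=\frac{1}{s_j}\sum_{i':\ \sigma_{i'}=j,\ \pi_j(i')\le\pi_j(i)}p_{i'},
\qquad\text{where } j=\sigma_i .
\]
Every job may select every machine. The profile is a \emph{pure Nash equilibrium (NE)} if no job pays strictly less after moving alone to another machine.

\subsection{Our Contribution}

The proof in~\cite{RST} has two stages. A case analysis first shows that a particular game with five jobs and three machines has no NE. This game is then attached to a matching gadget through a fourth machine, which draws one of the five jobs away when a perfect matching exists. Additional heavy jobs are needed to keep the two parts from interfering in other ways.

Our reduction has a single stage. Every job is either \emph{long} or \emph{short}, and the machines have room for exactly all the long jobs before time $6$. This fixes the number of long jobs on each machine in any NE. It then suffices to locate three jobs in order to read off an exact cover. Table~\ref{tab:compare} compares the constructions.

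\begin{table}[htbp]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Reduction of~\cite{RST} & This paper\\
\hline\hline
Separately analyzed game with no NE & yes & no\\ \hline
Jobs with an individual role & $6$ & $3$\\ \hline
Machines other than one per triplet & $4$ & $2$\\ \hline
Distinct processing times & $8$ & $2$\\ \hline
Distinct speeds & $2$ & $3$\\ \hline
\end{tabular}
\caption{The two reductions.}
\label{tab:compare}
\end{table}

As a by-product, the problem is strongly NP-complete with two distinct processing times. Two is the least possible number, because a game whose jobs all have the same processing time has an NE~\cite{RST}. The third speed can be exchanged for a third processing time (Remark~\ref{rem:speeds}). After scaling to integers, our numbers grow linearly with the instance, while those of~\cite{RST} come from a fixed set.

\subsection{Related Work}

Christodoulou et al.~\cite{CKN} introduced local scheduling policies for selfish jobs under the name of coordination mechanisms, and Immorlica et al.~\cite{ILMS} analyzed policies such as shortest first and longest first. An NE exists when the machines have equal speeds (Correa and Queyranne~\cite{CQ}) and when they share a list (Farzad et al.~\cite{FOV}). Ravindran Vijayalakshmi et al.~\cite{RST} proved existence for unit jobs and for two machines. They also studied the inefficiency of equilibria and the hardness of finding a good one, topics that we do not revisit.

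Deciding existence is NP-complete in two later variants of the model, even on identical machines. Lavie and Tamir~\cite{LT} proved this for jobs that care first about their rank, with processing times in $\{1,2\}$. Borenstein and Tamir~\cite{BT} proved it for time-dependent processing times, again by embedding a small game with no NE. These reductions do not apply to the present model, in which identical machines always admit an NE. For this model we know of no earlier proof other than that of~\cite{RST}.

Several of our ingredients are borrowed. The use of one machine per triplet, with dummy jobs that occupy the triplets not chosen, goes back to Lenstra et al.~\cite{LST}. The prefix $(D,t,U)$ of the lists of these machines is taken from~\cite{RST}. The cause of instability is adapted from the examples in~\cite{RST}, in which a job that arrives on the fast machine drives away a larger one and so makes room for a third. What we add is that the dummy jobs can themselves play this third role, and that all jobs other than the elements can then be given one size, so that a counting argument applies.

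\section{Equilibrium Existence}

In the problem \emph{exact cover by $3$-sets (X3C)} we are given a set $X$ of $3k$ elements and a family $T$ of $3$-element subsets of $X$, called triplets. The question is whether there is an \emph{exact cover}, that is, $k$ triplets whose union is $X$. This problem is NP-complete~\cite[Problem~SP2]{GJ}. We assume $|T|\ge k\ge1$, as the other instances are trivial.

\begin{theorem}\label{thm:main}
Deciding whether a scheduling game with machine-dependent priority lists has an NE is NP-complete. The problem is strongly NP-complete already for games with two distinct processing times and three distinct speeds.
\end{theorem}

\begin{proof}
A profile is an NE if none of its $n(m-1)$ possible moves is profitable, so the problem belongs to NP.

Let $(X,T)$ be an instance of X3C and put $\epsilon=1/(20k)$. The game $G_T$ has two kinds of jobs.
\begin{enumerate}
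\item The \emph{short} jobs have processing time $\epsilon$. They are the $3k$ elements of $X$.
\item The \emph{long} jobs have processing time $1$. They are three jobs $a,b,c$, a set $U$ of $k$ jobs, and a set $D$ of $|T|-k$ jobs.
\end{enumerate}
The machines are $M_1$, $M_2$, and a \emph{triplet-machine} $M_t$ for each $t\in T$. Their speeds and lists are given below. A set inside a list stands for its members, in any order.
\[
\begin{array}{|c|c|l|}
\hline
\text{machine} & 1/\text{speed} & \text{priority list}\\
\hline\hline
M_1 & 2 & (a,\ X,\ b,\ D,\ U,\ c)\\ \hline
M_2 & 4+\epsilon & (b,\ c,\ D,\ U,\ X,\ a)\\ \hline
M_t & 5 & (D,\ t,\ U,\ X\setminus t,\ a,\ b,\ c)\\ \hline
\end{array}
\]
The middle column is the time that one long job takes. We use throughout that, on any machine, all the short jobs together take time at most $5\cdot3k\epsilon=3/4$.

\begin{claim}\label{cl:yes}
If $(X,T)$ has an exact cover, then $G_T$ has an NE.
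\end{claim}

\begin{proof}
Put $a$ and $b$ on $M_1$, and $c$ on $M_2$. For each triplet $t$ of the cover, put the three elements of $t$ and one job of $U$ on $M_t$. Put one job of $D$ on each remaining triplet-machine. No job gains by moving:
\begin{itemize}
\item A short job pays less than $1$. On any other machine it would follow a long job, since it belongs to only one triplet of the cover, and would pay more than $2$.
\item Jobs $a$ and $b$ pay at most $4$ and would pay more than $4$ elsewhere. Job $c$ pays $4+\epsilon$ and would pay at least $5$ elsewhere.
\item A job of $D$ pays $5$, and a job of $U$ pays $5+15\epsilon<6$. On $M_1$ or $M_2$, either would pay at least $6$. On another triplet-machine, a job of $D$ would pay at least $5$. A job of $U$ would follow a job of $D$ or three short jobs there, and would pay at least $5+15\epsilon$.\qedhere
\end{itemize}
\end{proof}

\begin{claim}\label{cl:no}
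If $G_T$ has an NE, then $(X,T)$ has an exact cover.
\end{claim}

\begin{proof}
Fix an NE.

\medskip\noindent
\emph{Step 1: $M_1$ holds exactly two long jobs, and every other machine exactly one.}
Call these numbers the quotas. They add up to $|T|+3$, the number of long jobs. So if the statement fails, some machine is above its quota and another is below its quota. The last long job on the former pays at least $6$. After moving to the latter it would pay at most $5+3/4$, a contradiction.

\medskip\noindent
\emph{Step 2: $M_1$ holds $a$ and no short job.}
Job $a$ pays $2$ on $M_1$ and at least $4$ elsewhere, so it is on $M_1$. Suppose that a short job $x$ is on $M_1$ as well. Then $b$ pays at least $4+2\epsilon$ on $M_1$, exactly $4+\epsilon$ on $M_2$, and at least $5$ elsewhere. Hence $b$ is on $M_2$, whose quota is now filled.

If $c$ were on $M_1$, then by Step~1 the jobs of $U$ would be on triplet-machines, paying at least $5$. Any one of them could move to $M_1$, follow only $a$ and short jobs, and pay at most $4+3/4$. Therefore $c$ is on a triplet-machine, and it is the only long job there. All short jobs precede $c$ in the list of that machine, so $x$ would pay less than $1$ by moving to it. But $x$ pays more than $2$ on $M_1$, a contradiction.

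\medskip\noindent
\emph{Step 3: the jobs of $U$ mark an exact cover.}
By Step~2, job $b$ pays $4$ on $M_1$ and more elsewhere, so it is on $M_1$. Then $c$ pays $4+\epsilon$ on $M_2$ and at least $5$ elsewhere, so it is on $M_2$. By Step~1, each triplet-machine holds exactly one job of $D\cup U$. Let $T'$ consist of the $k$ triplets whose machines hold a job of $U$.

Let $x\in X$. Since $x$ could move to $M_1$ and pay $2+2\epsilon$, it pays less than $4$. It is not on $M_1$, by Step~2, and it is not on $M_2$, where it would follow $c$. So $x$ is on a triplet-machine $M_t$, and it precedes the long job there. By the list of $M_t$, this long job belongs to $U$, and $x\in t$. Thus the $k$ triplets of $T'$ cover $X$.
\end{proof}

The game $G_T$ can be built in polynomial time, so Claims~\ref{cl:yes} and~\ref{cl:no} prove NP-hardness. Finally, multiply all processing times by $20k$ and all speeds by $10(80k+1)$. This preserves the equilibria and makes every number an integer of value $O(k)$, so the hardness holds in the strong sense.
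\end{proof}

\begin{remark}\label{rem:speeds}
Two speeds suffice if three processing times are allowed. Give $M_2$ speed $1/2$, and add a job $a'$ with processing time $1+\epsilon/2$ that is first in the list of $M_2$ and last in all other lists. Count $a'$ as long and raise the quota of $M_2$ to two. In Claim~\ref{cl:yes}, put $a'$ on $M_2$, where it pays its least possible cost, $2+\epsilon$. In Step~1, the bound $5+3/4$ becomes $5(1+\epsilon/2)+3/4$, which is still less than $6$. By Step~1, job $a$ pays at least $4$ if it is on $M_2$, and so does $a'$ if it is on $M_1$. Hence in any NE, $a$ is on $M_1$ and $a'$ is on $M_2$. A job $b$ or $c$ that directly follows $a'$ pays $4+\epsilon$, as before, and the rest of the proof is unchanged.
\end{remark}

\section{Conclusion and Open Problems}

We gave a direct proof that equilibrium existence is NP-complete for scheduling games with machine-dependent priority lists, and showed that two processing times are enough. The reduction does not answer the following questions.
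\begin{itemize}
\item It uses one machine per triplet, whereas games on two machines always have an NE~\cite{RST}. What is the complexity of the problem for a fixed number $m\ge3$ of machines?
\item The ratio of its two processing times is $20k$. Is the problem still hard when there are two processing times in a fixed ratio, such as $1$ and $2$?
\item It encodes the triplets in the priority lists. Is the problem still hard when the machines use only two distinct lists?
\end{itemize}

\end{document}
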